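# Link Estimation for the Partially Linear Single-Index Errors-in-Variables Model: Minimax Rates on Polytopes and the Cost of Using Only the Index

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- With errors in all variables, the link of a partially linear single-index model is usually estimated by smoothing on the contaminated index, after inactive variables have been removed. We ask whether this reduction loses information. The index covariates are supported on a known simple polytope, with a density that is smooth up to integer powers of the distances to the facets. The measurement errors are independent, with known distributions and regular tails. For ordinary smooth errors, the minimax rate for an $\alpha$-Hölder link at a non-vertex level $t$ is $n^{-\alpha/(2\alpha+2\nu+1)}$. Here $\nu$ is the least cost of writing the index vector in terms of coordinate vectors and the normals of a face that crosses the level $t$. The rate remains attainable when the coefficients and a sufficiently smooth design are unknown. Using only the index, or only the active variables, can be polynomially slower. For a known uniform design the formula also covers normal errors, and the reduction can then turn a polynomial rate into one slower than every power of $n$.

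**Keywords:**

- *single-index model; measurement error; deconvolution; minimax rate; variable selection; convex polytope*

**AMS Subject Classification:**

- 62G08, 62G20, 62C20.

## 1. INTRODUCTION

The partially linear single-index model of Carroll et al (1997) is

$$Y=g(X^\top\theta)+Z^\top\beta+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$ and the link $g$ is unknown. The vector $\theta$ has unit length and its first nonzero component is positive. When $X$ is observed, an $\alpha$-smooth link can be estimated at the univariate rate $n^{-\alpha/(2\alpha+1)}$ by smoothing on the index, and this rate is optimal; see Gaïffas and Lecué (2007). We suppose instead that the data are $n$ independent copies of $(Y,W,T)$, where

$$W=X+U,\qquad T=Z+V. \tag{1.2}$$

Several procedures exist for such data. Liang and Wang (2005) allowed errors in the linear part. Yang et al (2019) allowed normal errors in the index, using the SIMEX method of Cook and Stefanski (1994), and obtained a link estimator with variance of order $(nh)^{-1}$ when the extrapolant is exact. Lin et al (2022) treated errors in all variables. Wang and Zhang (forthcoming) added SCAD variable selection, and took as their benchmark an oracle that knows which variables are active. Given the coefficients, the last three papers use $W$ to estimate the link only through $W^\top\theta$.

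Without an exact extrapolant, the reference result is that of Fan and Truong (1993). For a scalar covariate whose error has a characteristic function decaying like $|\omega|^{-\gamma}$, the optimal rate is $n^{-\alpha/(2\alpha+2\gamma+1)}$. For normal errors it is logarithmic. Han and Park (2018) and Lee et al (2018) studied additive versions, and Dong et al (2021) studied average derivatives. If $U_j$ has order $\gamma_j$, the error $U^\top\theta$ in the index has order $\Gamma=\sum_{j:\theta_j\ne0}\gamma_j$. It is therefore natural to expect the rate $n^{-\alpha/(2\alpha+2\Gamma+1)}$.

This paper asks whether anything is lost by passing from $W$ to $W^\top\theta$, or to the selected variables. To our knowledge the question has not been considered for link estimation. A loss already occurs for the design in the simulations of Wang and Zhang, which is uniform on a cube with two active variables. Let $X$ be uniform on $[0,1]^2$, with $\theta_1,\theta_2>0$ and $0<t<\theta_1$. Then

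$$g(a)=\int_0^1\{g(a+\theta_2x)-\theta_2(1-x)g'(a+\theta_2x)\}\,dx .$$

Integrating against a compactly supported kernel $K_h(a-t)$ gives, for small $h$,

$$\int K_h(a-t)g(a)\,da=\theta_1E\big[g(X^\top\theta)\{K_h(\theta_1X_1-t)+\theta_2(1-X_2)K_h'(\theta_1X_1-t)\}\big]. \tag{1.3}$$

The weight is linear in $X_2$, so $X_2$ can be replaced by $W_2$ whenever $EU_2=0$. Only $U_1$ has to be deconvolved. The edge $x_2=0$ has removed $U_2$ at the price of one derivative, even if $U_2$ is normal.

We determine the best possible use of such identities when $X$ is supported on a simple polytope. The main result is an exact formula for the degree of ill-posedness at each non-vertex level $t$. It is a weighted sparsity of $\theta$ in a dictionary of coordinate vectors and facet normals. We also show that under ordinary smooth errors the rate survives estimation of $\theta$, $\beta$ and a sufficiently smooth design density. On a cube with a normal error in an active variable, by contrast, an unknown design density rules out every polynomial rate. The dimensions are fixed, and the polytope and the distribution of $U$ are known. The last assumption is stronger than the known covariance used by Wang and Zhang.

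Several tools are borrowed. Reducing an integral over a polytope to its faces by Stokes' formula is the device of Barvinok (1993). The correction for measurement error combines Stefanski (1989) with Stefanski and Carroll (1990), and the pilot estimator of $\theta$ is an average derivative in the sense of Härdle and Stoker (1989). The lower bounds use power counting in the manner of Weinberg (1960), the Prouhet–Thue–Morse signs (Allouche and Shallit, 1999), and a joint perturbation of design and regression like that of Robins et al (2009).

Section 2 constructs the estimator and states the theorems. Section 3 gives the algorithm for unknown coefficients and design. Section 4 evaluates the rate in examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. METHODOLOGY AND ASYMPTOTIC PROPERTIES

### 2.1. Methods

Let $P=\{x:\ell_i(x)\ge0,\ i=1,\dots,N\}$ be a bounded polytope with nonempty interior and $N$ facets, where $\ell_i(x)=a_i^\top x+a_{i0}$. We assume that $P$ is *simple*: the normals $a_i$ of the facets through any one point are linearly independent. The density of $X$ is

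$$f(x)=f_0(x)\Pi(x)1_P(x),\qquad \Pi=\prod_{i=1}^N\ell_i^{\kappa_i-1}, \tag{2.1}$$

where $f_0$ is smooth and positive and the $\kappa_i\ge1$ are integers. A density bounded away from zero has all $\kappa_i=1$. Beta and Dirichlet designs with integer parameters are also included.

Each error $U_j$ has an order $\gamma_j$, defined in (C3) below, which is $2$ for a Laplace error and $\infty$ for a normal error. Write $\kappa(I)=\sum_{i\in I}\kappa_i$ and $\gamma(J)=\sum_{j\in J}\gamma_j$. Let $F_I=\{x\in P:\ell_i(x)=0,\ i\in I\}$, so that $F_\emptyset=P$, and let $e_1,\dots,e_p$ be the coordinate vectors.

A pair $(I,J)$ is *admissible at $t$* if $F_I$ meets the hyperplane $\{x^\top\theta=t\}$ and

$$\theta\in\mathcal V_{IJ}:=\operatorname{span}\{a_i,\ i\in I;\ e_j,\ j\in J\}.$$

Its *cost* is $\kappa(I)+\gamma(J)$. Define

$$\nu=\nu(t)=\min\{\kappa(I)+\gamma(J):(I,J)\text{ is admissible at }t\}. \tag{2.2}$$

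The pair $(\emptyset,\operatorname{supp}\theta)$ is admissible, so $\nu\le\Gamma$.

Take an admissible pair of finite cost and put $d=\kappa(I)$. Choose numbers $\lambda_i$ such that $\xi=\theta-\sum_{i\in I}\lambda_ia_i$ vanishes outside $J$. Choose vectors $v_i$, $i\in I$, with $\theta^\top v_i=0$ and $a_l^\top v_i=1\{l=i\}$ for $l\in I$. These exist by Lemma A.1, and we take the solutions of least norm. Set

$$S(x)=x^\top\theta-t-\sum_{i\in I}\lambda_i\ell_i(x),\qquad \chi=\prod_{l\notin I}\ell_l^{\,d+\kappa_l},\qquad D=\prod_{i\in I}(-v_i^\top\nabla)^{\kappa_i}.$$

The function $S$ equals $x^\top\theta-t$ on $F_I$, but it depends only on the coordinates in $J$. With $K_h=h^{-1}K(\cdot/h)$, define

$$B_h=\frac{D\{\chi\,K_h(S)\}}{\prod_{l\notin I}\ell_l^{\kappa_l-1}}=\sum_{m=0}^dc_m\,K_h^{(m)}(S),\qquad A_h=\frac{B_h}{f_0\int_P\Pi B_h}. \tag{2.3}$$

The $c_m$ are polynomials that do not depend on $h$. The weight $A_h$ generalizes the one in (1.3).

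It remains to correct for $U$. Let $\mathcal N$ index the normal errors and $\mathcal O$ the others, and let $\varphi_{\mathcal O}$ be the characteristic function of $U_{\mathcal O}$. Fix a smooth compactly supported function $\tau(x_{\mathcal O})$ that equals one for $x\in P$. Write $\mathcal Fu(\omega)=\int u(x)e^{-\mathrm i\omega^\top x}dx$. For a finite sum $A(x)=\sum_bx_{\mathcal N}^bA_b(x_{\mathcal O})$ with sufficiently smooth $A_b$, put

$$A^\sharp(w)=\sum_bE(w_{\mathcal N}+\mathrm iU_{\mathcal N})^b\ \mathcal F^{-1}\{\mathcal F(\tau A_b)/\varphi_{\mathcal O}\}(w_{\mathcal O}).$$

Then $EA^\sharp(x+U)=A(x)$ for $x\in P$. Since $J\subset\mathcal O$, the weight $A_h$ has the required form in each of two cases:

- **Case A:** no error is normal.
- **Case B:** $f_0$ is constant.

The estimator is

$$\hat g(t)=\frac1n\sum_{k=1}^n(Y_k-T_k^\top\beta)A_h^\sharp(W_k). \tag{2.4}$$

### 2.2. Properties

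Write $\langle\omega\rangle=(1+\|\omega\|^2)^{1/2}$. We use the following conditions.

**(C1)** $X$ has density (2.1), with $f_0$ positive and infinitely differentiable on $\mathbb R^p$. The point $t$ lies in the interior of $\{x^\top\theta:x\in P\}$, and $x^\top\theta\neq t$ at every vertex of $P$.

**(C2)** $g$ lies in the ball of radius $L$ in the Hölder space $C^\alpha(\mathbb R)$, where $\alpha\ge1$. For integer $\alpha$, the derivative $g^{(\alpha-1)}$ is Lipschitz.

**(C3)** $U_1,\dots,U_p$ are independent with known densities $f_{U_j}$. Each is either *ordinary smooth*, with $|\varphi_j(\omega)|\asymp\langle\omega\rangle^{-\gamma_j}$ for some $\gamma_j\in(1/2,\infty)$, or centred normal with positive variance, in which case $\gamma_j=\infty$.

**(C4)** Each ordinary smooth $f_{U_j}$ is bounded away from zero on compact sets. Outside some compact set it is smooth, with $|f_{U_j}^{(m)}|\le Cf_{U_j}$ for $1\le m\le\lceil\gamma_j\rceil$.

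**(C5)** $U$, $V$ and $(X,Z,Y)$ are mutually independent, $EV=0$ and $E\|V\|^4<\infty$. Also $E(\varepsilon|X,Z)=0$, $E(\varepsilon^2|X,Z)\le\sigma^2$ and $E(\|Z\|^4|X)\le C_0$.

**(C6)** $K$ is smooth and supported in $[-1,1]$, with $\int K=1$ and $\int u^mK(u)du=0$ for $1\le m<\alpha$.

Condition (C1) excludes finitely many interior values of $t$. Condition (C4) is needed only for the lower bounds, and Laplace errors satisfy it. Let $\mathcal P$ be the set of distributions satisfying (C2) and (C5), with $\theta$, $\beta$, $f$ and the laws of $U$ and $V$ held fixed. Put

$$r_n(\nu)=n^{-\alpha/(2\alpha+2\nu+1)}.$$

**Theorem 2.1.** *Suppose that (C1)–(C6) hold and that $\theta$, $\beta$ and $f$ are known.*

*(i) Let $\nu<\infty$. In Case A or B, the estimator (2.4) with a pair of least cost and $h=n^{-1/(2\alpha+2\nu+1)}$ satisfies, for large $n$,*
$$\sup_{\mathcal P}E\{\hat g(t)-g(t)\}^2\le Cr_n(\nu)^2 .$$

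*(ii) Let $\nu<\infty$. There is $c>0$ such that, for large $n$,*
$$\inf_{\tilde g}\sup_{\mathcal P}\Pr\{|\tilde g-g(t)|\ge c\,r_n(\nu)\}\ge1/4,$$
*where the infimum is over all estimators.*

*(iii) Let $\nu=\infty$. Then, for every $c>0$, the inequality in (ii) holds for large $n$ with $n^{-c}$ in place of $c\,r_n(\nu)$.*

*Parts (ii) and (iii) remain true if $X$, $Z$ and $\varepsilon$ are known to be independent and $\varepsilon\sim N(0,\sigma^2)$.*

The next theorem measures the cost of the usual reduction. It covers randomized estimators, and hence SIMEX smoothing on the index at the true coefficients.

**Theorem 2.2.** *In the setting of Theorem 2.1, restrict the estimators to functions of $(Y_k,T_k,W_k^\top\theta)$, $k=1,\dots,n$. If $\Gamma<\infty$, the minimax rate is $r_n(\Gamma)$, in the sense of (i) and (ii). If $\Gamma=\infty$, conclusion (iii) holds. In particular, in Case A, the index suffices for the optimal rate if and only if $\nu=\Gamma$.*

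We now let the coefficients and the design be unknown. Put $\mu(x)=E(Z|X=x)$ and add one condition.

**(C7)** $P$, the $\kappa_i$ and $\Sigma_v=\operatorname{Cov}(V)$ are known. For known constants $c_0,R>0$, the oscillation of $g(x^\top\theta)$ over $P$ is at least $c_0$, $\|\beta\|\le R$, and $E\operatorname{Cov}(Z|X)\succeq c_0\mathbb I_q$. In Case A, the functions $f_0$, $1/f_0$ and the components of $\mu$ have $C^r(\mathbb R^p)$ norm at most $R$, with $r$ as in (3.1). In Case B, $\mu$ is constant.

**Theorem 2.3.** *Suppose that (C1)–(C3) and (C5)–(C7) hold, in Case A or B, and that $\nu<\infty$. The estimator of Section 3 is not given $\theta$, $\beta$, $\mu$, $\nu$ or a nonconstant $f_0$. For each fixed $\theta$ it satisfies*
$$\hat g(t)-g(t)=O_p\{r_n(\nu)\},$$
*uniformly over the distributions allowed by these conditions.*

Under (C4) and for small $c_0$, this rate cannot be improved, because the two links used to prove Theorem 2.1(ii) can be chosen to satisfy (C7). The last theorem shows that the distinction between Cases A and B is real.

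**Theorem 2.4.** *Let $P=[0,1]^p$ and $\kappa_i=1$, and suppose that (C1)–(C5) hold with $\theta$ and $\beta$ known. Suppose that some active variable has a normal error. Fix an integer $r\ge1$, and enlarge $\mathcal P$ to allow every density (2.1) with $\|f_0-1\|_{C^r}\le1/2$. Then conclusion (iii) of Theorem 2.1 holds, whatever the value of $\nu$.*

## 3. IMPLEMENTATION

### 3.1. Algorithm

Split the sample into four parts of nearly equal size, and let $\mathbb P_1,\dots,\mathbb P_4$ denote averages over these parts. If any step is undefined, put $\hat g(t)=0$.

**Step 1.** In Case B, take $\hat f_0=f_0$, which is determined by $P$ and the $\kappa_i$, and take $\hat\mu=\mathbb P_1T$. In Case A, choose $(\hat f_0,\hat\mu)$ in the class of (C7) to minimize, to within $1/n$,

$$\int\left\|\frac{\mathbb P_1\{(1,T^\top)e^{\mathrm i\omega^\top W}\}}{\varphi_{\mathcal O}(\omega)}-\int_P(1,\mu^\top)f_0\Pi\,e^{\mathrm i\omega^\top x}dx\right\|^2\langle\omega\rangle^{-2m_0}d\omega .$$

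**Step 2.** Compute
$$\hat\beta=\big[\mathbb P_2\{(T-\hat\mu^\sharp(W))T^\top\}-\Sigma_v\big]^{-1}\mathbb P_2\{(T-\hat\mu^\sharp(W))Y\}.$$

**Step 3.** For multi-indices $|b|\le b_0$, let $\psi_b=x^b\prod_i\ell_i^{\kappa_i}$, so that $\nabla\psi_b/\Pi$ is a polynomial. Compute the vectors
$$\mathbb P_3\big[(Y-T^\top\hat\beta)\{\nabla\psi_b/(\Pi\hat f_0)\}^\sharp(W)\big].$$
Normalize the longest one to obtain $\tilde\theta$. Choose its sign so that the first component exceeding $n^{-1/4}$ in absolute value is positive.

**Step 4.** Call $(I,J)$ *eligible* if $F_I$ meets $\{x^\top\tilde\theta=t\}$ and $\operatorname{dist}(\tilde\theta,\mathcal V_{IJ})\le n^{-1/4}$. Select an eligible pair of least cost $\hat\nu$, breaking ties in a fixed order. Let $\hat\theta$ be the projection of $\tilde\theta$ on $\mathcal V_{IJ}$.

**Step 5.** Compute (2.4) on the fourth part, with this pair and with $(\hat\theta,\hat\beta,\hat f_0)$.

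Step 4 plays the role of variable selection, but it selects facets as well as variables.

### 3.2. Tuning parameters selection

The bandwidth is $h=n^{-1/(2\alpha+2\hat\nu+1)}$. In Case A, let $\Gamma_*=\sum_{j=1}^p\gamma_j$ and take integers

$$m_0>\Gamma_*+p/2,\qquad m_1=m_0+p+\sum_{i=1}^N\kappa_i,\qquad r\ge2m_1(\alpha+\Gamma_*). \tag{3.1}$$

We have not tried to minimize $r$. The degree $b_0$ is any integer for which (A.7) holds. It can be chosen from $P$, the $\kappa_i$, $L$ and $c_0$ alone.

## 4. EXAMPLES

The following values are computed from (2.2), at levels $t$ satisfying (C1). We report no simulations.

**Example 4.1 (cubes).** Let $P=[0,1]^p$, $\kappa_i=\kappa$ and $\gamma_j=\gamma<\infty$, and let $\theta$ have $s_0$ nonzero components. Each active coordinate must be paid for, through a facet or through $J$. By Lemma A.1, at least one is not covered by a facet. Moreover, some edge crosses the level $t$. Hence

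$$\nu=\gamma+(s_0-1)\min(\kappa,\gamma),\qquad \Gamma=s_0\gamma .$$

The index suffices exactly when $s_0=1$ or $\kappa\ge\gamma$.

Take the uniform design of Wang and Zhang, with $s_0=2$ and $\alpha=2$. For Laplace errors the optimal rate is $n^{-2/11}$, against $n^{-2/13}$ from the index. With five active variables the rates are $n^{-2/17}$ and $n^{-2/25}$. If all errors are normal, as in their simulations, then $\nu=\infty$ and no estimator has a polynomial rate uniformly over (C2).

**Example 4.2 (general polytopes).** Let $\kappa_i=1$ and $\gamma_j=\gamma\in(1,\infty)$ on any simple polytope with $p\ge2$. The normals of an edge crossing the level $t$, together with one coordinate vector, span $\mathbb R^p$. Thus $\nu\le\gamma+p-1$. If all variables are active, then $\Gamma=p\gamma>\nu$, so the index is suboptimal at every level satisfying (C1).

**Example 4.3 (dependence on the level).** Let $X$ be uniform on the unit square, with $U_1$ Laplace, $U_2$ normal and $0<\theta_1<\theta_2$. A pair of finite cost must use one of the edges $x_2=0$ and $x_2=1$. Therefore $\nu=3$ on $(0,\theta_1)\cup(\theta_2,\theta_1+\theta_2)$, while $\nu=\infty$ on $(\theta_1,\theta_2)$.

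The same link is thus estimable at rate $n^{-\alpha/(2\alpha+7)}$ on the two outer intervals and at no polynomial rate between them. The polynomial rate is lost if only the index is used (Theorem 2.2), or if the design density is unknown (Theorem 2.4).

**Example 4.4 (an inactive variable).** Let $X$ be uniform on $\{0\le x_1\le x_2\le1\}$ and let $\theta=e_1$. Since $e_1=e_2-(e_2-e_1)$, the diagonal facet gives

$$\nu=\min(\gamma_1,\,1+\gamma_2),\qquad \Gamma=\gamma_1 .$$

An oracle that deletes the inactive variable keeps $W_1=W^\top\theta$, so Theorem 2.2 applies to it. If $U_1$ is normal and $U_2$ is Laplace, this oracle has no polynomial rate, whereas the full data give $n^{-\alpha/(2\alpha+7)}$. Perfect variable selection followed by refitting can therefore be far from optimal for the link.

## 5. CONCLUSION

Under measurement error, the index need not carry all the information about the link. For designs of the form (2.1), a facet of order $\kappa_i$ and an error of order $\gamma_j$ enter the rate in the same way, and the optimal rate comes from the cheapest representation of $\theta$ by both. Variables that are absent from the regression can be part of that representation.

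We have not treated curved or unknown supports, levels that contain a vertex, or the least design smoothness needed in Theorem 2.3. When $\nu=\infty$, we have excluded polynomial rates but have not found the exact rate.

## REFERENCES

Allouche, J.-P. and Shallit, J. (1999). The ubiquitous Prouhet–Thue–Morse sequence. In *Sequences and their Applications*, 1–16. Springer, London.

Barvinok, A. (1993). Computing the volume, counting integral points, and exponential sums. *Discrete & Computational Geometry*, 10:123–141.

Carroll, R., Fan, J., Gijbels, I. and Wand, M. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association*, 92:477–489.

Cook, J. and Stefanski, L. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89:1314–1328.

Dong, H., Otsu, T. and Taylor, L. (2021). Average derivative estimation under measurement error. *Econometric Theory*, 37:1004–1033.

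Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34:441–463.

Fan, J. and Truong, Y. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics*, 21:1900–1925.

Gaïffas, S. and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics*, 1:538–573.

Han, K. and Park, B. U. (2018). Smooth backfitting for errors-in-variables additive models. *The Annals of Statistics*, 46:2216–2250.

Härdle, W. and Stoker, T. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association*, 84:986–995.

Lee, E. R., Han, K. and Park, B. U. (2018). Estimation of errors-in-variables partially linear additive models. *Statistica Sinica*, 28:2353–2373.

Liang, H. and Wang, N. (2005). Partially linear single-index measurement error models. *Statistica Sinica*, 15:99–116.

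Lin, H., Shi, J., Tong, T. and Zhang, R. (2022). Partially linear single-index model in the presence of measurement error. *Journal of Systems Science and Complexity*, 35:2361–2380.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods*, 18:4335–4358.

Stefanski, L. and Carroll, R. (1990). Deconvoluting kernel density estimators. *Statistics*, 21:169–184.

Wang, Z. and Zhang, X. (forthcoming). Variable selection and estimation for partially linear single-index errors-in-variables model. *REVSTAT – Statistical Journal*.

Weinberg, S. (1960). High-energy behavior in quantum field theory. *Physical Review*, 118:838–849.

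Yang, Y., Tong, T. and Li, G. (2019). SIMEX estimation for single-index model with covariate measurement error. *AStA Advances in Statistical Analysis*, 103:137–161.

## APPENDIX

Constants $C$ and $c$ may change from line to line and do not depend on $n$ or $h$. Let $\mathcal H=\{x:x^\top\theta=t\}$. For finite orders $\gamma_j$, put $\Omega(\omega)=\prod_j\langle\omega_j\rangle^{\gamma_j}$, $\Gamma_*=\sum_j\gamma_j$ and

$$\|u\|_\pm^2=\int|\mathcal Fu|^2\,\Omega^{\pm2}.$$

In upper bounds these expressions involve only the coordinates in $\mathcal O$. In lower bounds each infinite order is first replaced by a finite number. We repeatedly use Peetre's inequality,

$$\Omega(\omega)\le C\,\Omega(\omega')\langle\omega-\omega'\rangle^{\Gamma_*}.$$

### Preliminary lemmas

**Lemma A.1.** *Suppose that $F_I$ meets $\mathcal H$. Then $\theta$ and the $a_i$, $i\in I$, are linearly independent. Let $\chi$ be smooth and positive on the relative interior of $F_I$. The image of $\chi(x')dx'$ on $F_I$ under $x'\mapsto x'^\top\vartheta$ has a density $\rho_\vartheta(u)$ that is smooth and positive for $(\vartheta,u)$ near $(\theta,t)$.*

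**Proof:** The extremes of $x^\top\theta$ on $F_I$ are attained at vertices, so by (C1) $t$ lies strictly between them. Hence $\theta\notin\operatorname{span}\{a_i:i\in I\}$, and $\mathcal H$ meets the relative interior of $F_I$. The $a_i$ are independent because $P$ is simple.

For $x_0\in P\cap\mathcal H$, let $I'$ index the facets through $x_0$. Take a ball around $x_0$ on which all other $\ell_l$ are positive. By the first paragraph there are affine coordinates

$$s=x^\top\theta-t,\qquad y=(\ell_i(x))_{i\in I'},\qquad z\in\mathbb R^{p-1-|I'|}, \tag{A.1}$$

and within the ball $P=\{y\ge0\}$. Take a finite smooth partition of unity, subordinate to such balls, on a neighbourhood of $P\cap\mathcal H$.

A ball that meets $F_I$ has $I'\supset I$. Its contribution to the density is the integral of a smooth compactly supported function of $(s,y,z)$ over $z$ and $y_{I'\setminus I}\ge0$, at $y_I=0$. This is smooth in $s$. The same coordinates with $\vartheta$ in place of $\theta$ give joint smoothness. Positivity holds because $\mathcal H$ meets the relative interior. □

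**Lemma A.2.** *For an admissible pair of finite cost, let $\rho$ be the density of Lemma A.1 for the function $\chi$ of Section 2.1. There is $c_I>0$ such that, for every continuous $G$ and small $h$,*

$$\int_PG(x^\top\theta)\,\Pi B_h\,dx=c_I\int K_h(u)\,G(t+u)\,\rho(t+u)\,du. \tag{A.2}$$

**Proof:** We have $\Pi B_h=\prod_{i\in I}\ell_i^{\kappa_i-1}D\{\chi K_h(S)\}$. Let $\chi_+=\prod_{l\notin I}(\ell_l)_+^{d+\kappa_l}$. This function is $C^d$, equals $\chi$ on $P$, and vanishes with its derivatives up to order $d$ wherever some $\ell_l\le0$, $l\notin I$. We may therefore replace $\chi$ by $\chi_+$ and integrate over the cone $\{\ell_i\ge0,\ i\in I\}$.

Write $x=x'+\sum_{i\in I}y_iv_i$ with $x'$ in the affine hull of $F_I$. Then $\ell_i(x)=y_i$ and $x^\top\theta=x'^\top\theta$, and the Jacobian is constant. For $\Phi\in C^\kappa[0,\infty)$ of bounded support,

$$\int_0^\infty y^{\kappa-1}(-\partial_y)^\kappa\Phi(y)\,dy=(\kappa-1)!\,\Phi(0).$$

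Apply this to each $y_i$ in turn. What remains is a positive constant times $\int_{F_I}G(x'^\top\theta)\chi K_h(S)\,dx'$. Since $S(x')=x'^\top\theta-t$ on $F_I$, this is (A.2). □

**Lemma A.3.** *In Case A or B, $EA_h^\sharp(W)^2\le Ch^{-2\kappa(I)-2\gamma(J)-1}$ for small $h$. The constant depends on $f_0$ only through $\sup_Pf_0$ and the $C^M$ norm of $\tau/f_0$, where $M$ is the least integer exceeding $2\Gamma_*+p$.*

**Proof:** Given $X$, the vectors $W_{\mathcal N}$ and $W_{\mathcal O}$ are independent, and polynomials in $W_{\mathcal N}$ have bounded conditional moments. The density of $W_{\mathcal O}$ is bounded because $f$ is. Plancherel's theorem and (C3) give

$$EA^\sharp(W)^2\le C\sum_b\|\tau A_b\|_+^2. \tag{A.3}$$

By (A.2), $\int_P\Pi B_h\to c_I\rho(t)>0$. It therefore suffices to bound the norm of $u=a\,K_h^{(m)}(S)$, where $m\le d$ and $a\in C^M$ has compact support.

The gradient of $S$ is $\xi$, which is nonzero by Lemma A.1. Fourier inversion of $K_h^{(m)}$ gives

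$$|\mathcal Fu(\omega)|\le C\int|\mathcal FK_h^{(m)}(v)|\,\langle\omega-v\xi\rangle^{-M}dv.$$

Since $\int\langle\omega-v\xi\rangle^{-M}dv\le C$, the Cauchy–Schwarz and Peetre inequalities yield

$$\|u\|_+^2\le C\int|\mathcal FK_h^{(m)}(v)|^2\,\Omega(v\xi)^2dv.$$

Finally $\Omega(v\xi)\le C\langle v\rangle^{\gamma(J)}$, because $\xi$ vanishes outside $J$. The last integral is thus at most $Ch^{-2m-2\gamma(J)-1}$. □

**Lemma A.4.** *Let all orders be finite, and let $\Psi\in L^2(\mathbb R)$ be supported in a fixed interval. For small $h$, the function $F(x)=f(x)\Psi\{(x^\top\theta-t)/h\}$ satisfies*

$$\|F\|_-^2\le Ch^{2\nu+1}\int|\mathcal F\Psi(u)|^2|u|^{-2\nu}du .$$

**Proof:** Use the partition of unity from Lemma A.1 and consider one piece, writing $I$ for its set of facets. In the coordinates (A.1), the piece of $f$ is a smooth compactly supported function times $\prod_{i\in I}y_i^{\kappa_i-1}1\{y_i\ge0\}$. Differentiating it up to $\kappa_i$ times in each $y_i$, and any number of times in $s$ and $z$, gives a finite measure. Its Fourier transform at $(u,\eta,\zeta)$ is therefore at most

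$$C_M\langle u\rangle^{-M}\langle\zeta\rangle^{-M}\prod_{i\in I}\langle\eta_i\rangle^{-\kappa_i}$$

for every $M$. Multiplication by $\Psi_h(s)=\Psi(s/h)$ is convolution in $u$. By Cauchy–Schwarz, the squared transform of the piece of $F$ is at most

$$C\langle\zeta\rangle^{-2M}\prod_{i\in I}\langle\eta_i\rangle^{-2\kappa_i}\int|\mathcal F\Psi_h(v)|^2\langle u-v\rangle^{-M}dv .$$

The point $(u,\eta,\zeta)$ corresponds to the frequency $u\theta+\sum_i\eta_ia_i$ plus a linear function of $\zeta$. Compare it with $v\theta+\sum_i\eta_ia_i$ by Peetre's inequality, take $M>2\Gamma_*+p$, and integrate out $u$ and $\zeta$. The squared norm of the piece is then at most $C\int|\mathcal F\Psi_h(v)|^2\mathcal J_I(v)\,dv$, where

$$\mathcal J_I(v)=\int_{\mathbb R^I}\prod_{i\in I}\langle\eta_i\rangle^{-2\kappa_i}\prod_{j=1}^p\Big\langle v\theta_j+\sum_{i\in I}\eta_ia_{ij}\Big\rangle^{-2\gamma_j}d\eta. \tag{A.4}$$

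As $\mathcal F\Psi_h(v)=h\,\mathcal F\Psi(hv)$, it remains to show that $\mathcal J_I(v)\le C\langle v\rangle^{-2\nu}$. This is clear for $|v|\le1$, so let $|v|>1$.

Consider the affine forms $\eta_i$, with weights $\kappa_i$, and $\theta_j+\sum_i\eta_ia_{ij}$, with weights $\gamma_j$. The arguments in (A.4) are $v\Lambda(\eta/v)$, where $\Lambda$ runs over these forms. Call a set of forms *consistent* if they have a common zero $\eta^0$. In that case

$$\theta=-\sum_{i\in I}\eta_i^0a_i+\sum_j\Big(\theta_j+\sum_{i\in I}\eta^0_ia_{ij}\Big)e_j .$$

The forms outside the set thus define a pair $(I',J')$ with $\theta\in\mathcal V_{I'J'}$ and $F_{I'}\supset F_I$. This pair is admissible, so those forms have total weight at least $\nu$.

An inconsistent linear system has residual bounded away from zero. Hence there is $c>0$ such that, for every $\eta$, the forms with $|\Lambda(\eta/v)|<c$ are consistent. Add forms $\eta_i$ to this set one at a time, each increasing the rank of the linear parts, until the rank is $|I|$. This preserves consistency, and it assigns a set $\mathcal S$ to each $\eta$.

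On the region assigned to $\mathcal S$, the factors from forms outside $\mathcal S$ have product at most $C|v|^{-2\nu}$. Among the forms in $\mathcal S$, keep $|I|$ with independent linear parts and bound the other factors by one. Every weight exceeds $1/2$, so the retained factors have a finite integral that does not depend on $v$. Summing over the finitely many sets $\mathcal S$ completes the proof. □

**Lemma A.5.** *Assume (C3) and (C4), and replace each infinite order by any finite $M\ge1$. For every $R_0$ there is a positive function $\underline f(w)\le\inf_{x\in[-R_0,R_0]^p}f_U(w-x)$ such that*

$$\int(F*f_U)^2/\underline f\le C\|F\|_-^2$$

*for all $F\in L^2$ supported in $[-R_0,R_0]^p$.*

**Proof:** First let $p=1$, and fix a large $w_0$. On $|w|\le w_0$, take $\underline f$ to be a small constant and use Plancherel's theorem.

On $|w|>w_0$, take a smooth cutoff $\tau_0$ equal to one on $[-R_0,R_0]$. By duality,

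$$|F*f_U(w)|\le C\|F\|_-\,\|\tau_0f_U(w-\cdot)\|_{H^{\lceil\gamma\rceil}} .$$

For an ordinary smooth error, (C4) makes $\log f_U$ Lipschitz in each tail. The last norm is then at most $Cf_U(w)$, and we may take $\underline f=cf_U$. For a normal error the norm is at most $Ce^{C|w|}f_U(w)$, and we may take $\underline f=ce^{-C|w|}f_U$. In both cases the squared norm divided by $\underline f$ is integrable.

For general $p$, let $\underline f$ be the product of the univariate functions. Apply the univariate inequality, which also holds for complex $F$, to one coordinate at a time. □

### Proof of Theorem 2.1

**Proof:** (i) By (C5), $E\hat g(t)=E\{g(X^\top\theta)A_h(X)\}$. Applying (A.2) with $G=g$ and with $G=1$,

$$E\hat g(t)-g(t)=\frac{\int K_h(u)\rho(t+u)\{g(t+u)-g(t)\}du}{\int K_h(u)\rho(t+u)du}=O(h^\alpha). \tag{A.5}$$

Here we used (C6), and the fact that $\rho\{g-g(t)\}$ is $C^\alpha$ near $t$ and vanishes at $t$. Since $E\{(Y-T^\top\beta)^2|X,U\}\le C$, Lemma A.3 bounds the variance by $Cn^{-1}h^{-2\nu-1}$. The choice of $h$ gives (i).

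(ii) Replace infinite orders by some $M\ge\max(\nu,1)$, which leaves $\nu$ unchanged. Let $X$, $Z$ and $\varepsilon$ be independent, and let $\varepsilon$ have the $N(0,\sigma^2)$ density $\phi$. Revealing $(Z,V)$ can only help, and it reduces the data to copies of $(W,Y-Z^\top\beta)$.

Take a smooth $\psi_0$ supported in $(-1/2,1/2)$, with $\psi_0(0)=1$ and $|\psi_0|\le1$. Define signs $\epsilon_m=\pm1$ and a function $\psi$ by

$$\prod_{l=0}^{\lceil\nu\rceil-1}(1-z^{2^l})=\sum_m\epsilon_mz^m,\qquad \psi=\sum_m\epsilon_m\psi_0(\cdot-m).$$

Let $g_0$ be any function of Hölder norm at most $L/2$ that vanishes near $t$. Put

$$g_\pm=g_0\pm\delta\,\psi\{(\cdot-t)/h\},\qquad \delta=c_1h^\alpha,\qquad h=n^{-1/(2\alpha+2\nu+1)} .$$

For small $c_1$ both links satisfy (C2), and $g_+(t)-g_-(t)=2\delta$.

For large $n$, the two densities of $(X,Y-Z^\top\beta)$ differ by $f(x)\Psi_y\{(x^\top\theta-t)/h\}$, where $\Psi_y=\phi(y-\delta\psi)-\phi(y+\delta\psi)$. This expression is odd in $\psi$, and the translates of $\psi_0$ have disjoint supports. Therefore

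$$\Psi_y=\sum_m\epsilon_m\Psi_y^0(\cdot-m),\qquad \Psi^0_y=\phi(y-\delta\psi_0)-\phi(y+\delta\psi_0).$$

It follows that $|\mathcal F\Psi_y(u)|\le C\min(1,|u|^{\lceil\nu\rceil})|\mathcal F\Psi^0_y(u)|$. With $\bar\phi(y)=\sup_{|a|\le1}|\phi'(y-a)|$ and $\delta\le1$, we obtain

$$\int|\mathcal F\Psi_y(u)|^2|u|^{-2\nu}du\le C\|\Psi_y^0\|_2^2\le C\delta^2\bar\phi(y)^2 .$$

Each density of $(W,Y-Z^\top\beta)$ is at least $\underline f(w)\underline\phi(y)$, where $\underline\phi(y)=\inf_{|a|\le L}\phi(y-a)$. By Lemmas A.5 and A.4, the chi-square divergence for one observation is at most

$$C\delta^2h^{2\nu+1}\int\bar\phi^2/\underline\phi\le Cc_1^2/n .$$

For small $c_1$, the total variation distance between the two samples is thus at most $1/2$. Every estimator then has error at least $\delta$ with probability at least $1/4$ under one of the two links.

(iii) Replace infinite orders by $M$. The resulting finite value of $\nu$ is at least $M$, and the proof of (ii) applies with that value. Since $M$ is arbitrary, (iii) follows. □

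### Proof of Theorem 2.2

**Proof:** The density $\rho$ of $X^\top\theta$ is bounded. By Lemma A.1 with $I=\emptyset$, it is smooth and positive near $t$.

If $\Gamma<\infty$, let $K_h^\flat$ have Fourier transform $\mathcal FK_h(v)/\prod_j\varphi_j(\theta_jv)$, and use the estimator

$$\frac{n^{-1}\sum_k(Y_k-T_k^\top\beta)K_h^\flat(W_k^\top\theta-t)}{\int K_h(u)\rho(t+u)du}.$$

Its bias is $O(h^\alpha)$ as in (A.5). Its variance is $O(n^{-1}h^{-2\Gamma-1})$ by Plancherel's theorem. This gives the upper bound.

For the lower bound, use the independent $X$, $Z$, $\varepsilon$ of the previous proof. Replace $X$ by $X^*=(X^\top\theta)\theta+X^\perp$, where $X^\perp$ is independent of everything else and has a smooth compactly supported density on $\theta^\perp$. The law of $(Y,T,W^\top\theta)$ is unchanged.

The density of $X^*$ has compact support and is smooth near $\mathcal H$. The proof of Lemma A.4 therefore applies with a single piece and $I=\emptyset$, for which

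$$\mathcal J_\emptyset(v)=\prod_j\langle v\theta_j\rangle^{-2\gamma_j}\le C\langle v\rangle^{-2\Gamma}.$$

Parts (ii) and (iii) of the previous proof now give the bounds with $\Gamma$ in place of $\nu$. They hold even for estimators that observe $X^*+U$. □

### Proof of Theorem 2.3

**Proof:** Let $h=n^{-1/(2\alpha+2\nu+1)}$. Put $\epsilon_n=n^{-1/2}$ in Case B and $\epsilon_n=n^{-r/\{2(r+m_1)\}}$ in Case A. By (3.1), and since $\nu\le\Gamma_*$ in Case A,

$$\epsilon_n\le n^{-1/2}h^{-1/2},\qquad \epsilon_n=o(n^{-1/4}). \tag{A.6}$$

Each step is analysed conditionally on the earlier parts of the sample. All bounds are uniform over the stated class.

*Step 1.* We show that $\hat f_0-f_0$ and $\hat\mu-\mu$ are $O_p(\epsilon_n)$ uniformly on $P$. Case B is immediate.

In Case A, the empirical transform is unbiased with variance at most $Cn^{-1}\langle\omega\rangle^{2\Gamma_*}$. The criterion at the true value is therefore $O_p(1/n)$. By the triangle inequality,

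$$\|u\Pi1_P\|_{H^{-m_0}}=O_p(n^{-1/2})$$

for $u=\hat f_0-f_0$ and for each component $u$ of $\hat f_0\hat\mu-f_0\mu$. These functions have bounded $C^r$ norms.

We use averaged Taylor polynomials (Dupont and Scott, 1980). Fix a closed ball in the interior of $P$. Choose smooth functions $Q_b$, $|b|<r$, supported in the ball and biorthogonal to the monomials of degree less than $r$. Then $Q_x=\sum_bx^bQ_b$ satisfies $\int Q_xa=a(x)$ for every polynomial $a$ of degree less than $r$. For $x\in P$ and $0<\varrho\le1$, Taylor's theorem gives

$$\Big|u(x)-\int Q_x(z)\,u\{x+\varrho(z-x)\}dz\Big|\le C\varrho^r .$$

The integral equals $\int_P(u\Pi)(\tilde Q/\Pi)$, where $\tilde Q(x')=\varrho^{-p}Q_x\{x+(x'-x)/\varrho\}$. On the support of $\tilde Q$ every $\ell_i$ is at least $c\varrho$, so $\|\tilde Q/\Pi\|_{H^{m_0}}\le C\varrho^{-m_1}$. Hence

$$\sup_P|u|\le C\varrho^r+C\varrho^{-m_1}\|u\Pi1_P\|_{H^{-m_0}} .$$

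Taking $\varrho=n^{-1/\{2(r+m_1)\}}$ proves the claim.

*Step 2.* The matrix in brackets has conditional mean

$$\Sigma=E[\{Z-\hat\mu(X)\}Z^\top]=E\operatorname{Cov}(Z|X)+O_p(\epsilon_n).$$

The vector has conditional mean $\Sigma\beta+E[\{\mu(X)-\hat\mu(X)\}g(X^\top\theta)]$. By (C5) and (A.3), both have conditional variance $O_p(1/n)$. Thus $\hat\beta-\beta=O_p(\epsilon_n)$.

*Step 3.* Consider the functions $G$ on $P$ that are bounded by $L$, are $L$-Lipschitz and have oscillation at least $c_0$. They form a compact subset of $C(P)$.

Since $\psi_b$ vanishes on the boundary, $\int_PG\nabla\psi_b=-\int_P\psi_b\nabla G$. If this were zero for all $b$, density of the polynomials would force $\nabla G=0$ almost everywhere, which is impossible. By compactness there are $b_0$ and $c>0$ such that

$$\max_{|b|\le b_0}\Big\|\int_PG\nabla\psi_b\Big\|\ge c\quad\text{for all such }G. \tag{A.7}$$

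For $G(x)=g(x^\top\theta)$, each of these vectors is a multiple of $\theta$. By Steps 1 and 2 and (A.3), the vectors computed in Step 3 estimate them with error $O_p(\epsilon_n)$. By (A.6), the sign rule is correct with probability tending to one. Hence $\tilde\theta-\theta=O_p(\epsilon_n)$.

*Step 4.* No vertex lies on $\mathcal H$, so the faces meeting $\{x^\top\vartheta=t\}$ are the same for all $\vartheta$ near $\theta$. Each of the finitely many spaces $\mathcal V_{IJ}$ either contains $\theta$ or lies at a fixed positive distance from it. By (A.6), the eligible pairs therefore coincide with the admissible pairs with probability tending to one. On that event $\hat\nu=\nu$ and $\|\hat\theta-\theta\|\le\|\tilde\theta-\theta\|$.

*Step 5.* Lemmas A.2 and A.3 do not require the index vector to have unit length. Their constants are uniform over $\vartheta\in\mathcal V_{IJ}$ near $\theta$, by Lemma A.1 and the continuity of $\lambda_i$ and $v_i$ in $\vartheta$. So they apply at $\hat\theta$, and the conditional variance of $\hat g(t)$ is $O_p(n^{-1}h^{-2\nu-1})$.

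With $B_h$ built from $\hat\theta$, the conditional mean is

$$\frac{\int_P\{g(x^\top\theta)+\mu^\top(\beta-\hat\beta)\}(f_0/\hat f_0)\,\Pi B_h}{\int_P\Pi B_h}.$$

Since $g$ is Lipschitz, the factor multiplying $\Pi B_h$ in the numerator equals $g(x^\top\hat\theta)+O_p(\epsilon_n)$ uniformly on $P$. Also $\int_P|\Pi B_h|\le Ch^{-d}$, by (2.3) and $\xi\neq0$. By (A.5), the conditional bias is $O(h^\alpha)+O_p(\epsilon_nh^{-d})$. Finally, (A.6) and $d\le\nu$ give

$$\epsilon_nh^{-d}\le n^{-1/2}h^{-\nu-1/2}=h^\alpha=r_n(\nu).\qquad\square$$

### Proof of Theorem 2.4

**Proof:** Relabel so that $\theta_p\ne0$ and $U_p$ is normal. Fix an integer $M\ge1$. Let $\omega$ be large and put $w=\omega^{-1/2}$.

Take a smooth $K_0$ supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,M$. Define

$$\Lambda(x)=w^{-1}\int_{-\infty}^x\big[K_0(u/w)-K_0\{(1-u)/w\}\big]du .$$

This function is supported in $(0,1)$ and has $m$th derivative $O(w^{-m})$. It differs from $1_{[0,1]}$ by two rescaled copies, of width $w$, of a bounded function whose moments of order less than $M$ vanish. This fact and Peetre's inequality give

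$$\|\Lambda-1_{[0,1]}\|_{H^{-M}}\le C\omega^{-M/2},\qquad \|e^{\mathrm ia\omega x}\Lambda\|_{H^{-M}}+\|e^{\mathrm ia\omega x}\Lambda'/\omega\|_{H^{-M}}\le C_a\omega^{-M/2} \tag{A.8}$$

for each fixed $a\ne0$.

Write $s=x^\top\theta$ and put

$$\Delta(s)=\sqrt2\cos(\omega s),\qquad Q(x)=\frac{\sqrt2}{\omega\theta_p}\,\frac{\partial}{\partial x_p}\{\Lambda(x_p)\sin(\omega s)\}.$$

Then $\int_PQ=0$. With $\delta_1=c_1\omega^{-\alpha}$ and $\delta_2=c_1\omega^{-r}$, define

$$g_\pm=\delta_1\Delta\pm\delta_1\delta_2,\qquad f_\pm=(1\mp\delta_2Q)1_P .$$

For small $c_1$ both pairs belong to the model, and $|g_\pm|\le\sigma/2$. Let $Z$ be independent of $(X,\varepsilon)$ and reveal $(Z,V)$. Given $X$, let $Y-Z^\top\beta$ take the values $\pm\sigma$ with mean $g_\pm(s)$. Then (C5) holds, and the two densities of $(X,Y-Z^\top\beta)$ are $f_\pm(1+yg_\pm/\sigma^2)/2$.

On $P$ we have $f_+-f_-=-2\delta_2Q$ and

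$$g_+f_+-g_-f_-=2\delta_1\delta_2(1-\Delta Q)=2\delta_1\delta_2\Big\{1-\Lambda-\Lambda\cos(2\omega s)-\frac{\Lambda'\sin(2\omega s)}{\omega\theta_p}\Big\}.$$

By (A.8), both differences have $H^{-M}$ norm $O(\omega^{-M/2})$ as functions of $x_p$, uniformly in the other coordinates. Each observed density is at least $\underline f/4$. Lemma A.5, with order $M$ for the normal errors, bounds the chi-square divergence for one observation by $C\omega^{-M}$.

Take $\omega=C_1n^{1/M}$ with $C_1$ large. The two samples are then within total variation distance $1/2$, whereas

$$g_+(t)-g_-(t)=2\delta_1\delta_2\asymp n^{-(\alpha+r)/M}.$$

Since $M$ is arbitrary, the theorem follows. □
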